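\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\LARGE \bf On the rotor acceleration needed for real-time thrust allocation:\\ a cube-root law for quadrotor attitude maneuvers\\ and a trichotomy for multirotors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of allocating rotor thrusts in real time, instead of planning them with the whole maneuver known, is determined here up to constant factors.
The rotors are fixed and unidirectional, thrust is quadratic in speed, and the idle speed is a fraction $r$ of the top speed.
The cost is the worst-case factor by which the rotor accelerations must exceed the constant bound under which the maneuver was planned.
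For a quadrotor that reproduces a commanded moment exactly, without preview and with free collective thrust, this factor lies between $0.8\,r^{-1/3}$ and $\sqrt5\,r^{-1/3}$ for $0<r\le1/4$, and it is infinite for $r=0$.
The lower bound applies to every causal allocator, and a one-line formula achieves the upper bound.
More generally, for every allocation matrix the factor is of order $1$, $r^{-1/3}$ or $r^{-1}$ as $r\to0$, and the signs of the linear relations among the columns decide which.
Matching bounds, with constants depending on the matrix, are also proved for a short preview and a small error tolerance.
\end{abstract}

\section{Introduction}

A quadrotor that tracks only its attitude has four thrusts with which to produce three moments.
Ramp and Papadopoulos \cite{RP} use the spare degree of freedom of this \emph{Attitude Mode} to keep the thrusts within their limits.
Their null-space law runs in real time, in place of a trajectory optimization.
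It is intended for any maneuver that the motors can realize, and one of its aims is to spare the motors abrupt stops and restarts.
Their model takes the thrusts as direct inputs, so it does not tell how far this aim can be met.

Allocation under amplitude and rate limits has a long history \cite{DB,Hark,JF}, and saturation handling for quadrotors has been validated in flight \cite{Faessler}.
Recent work accounts for the fact that a slow rotor can change its thrust only slowly.
Franchi \cite{Franchi} measures the wrench rate available at given rotor speeds and uses it to select an allocation.
Silano \cite{Silano} keeps that measure above a floor, relaxing the wrench when necessary.
Pretto et al.\ \cite{Pretto} optimize the null-space motion over a receding horizon.
The closest analysis is that of Franchi and Mizzoni \cite{FM}, for reversible propellers.
They show that the pseudoinverse demands unbounded rotor acceleration at a reversal, and they determine when, and at what deviation, it can be repaired locally.
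They also avoid reversals by a shift along a null vector, with no upper thrust limit to respect.
Limits on the value of preview are known for a rate-limited scalar plant \cite{Seiler}.
We know of no earlier result comparing the rotor acceleration needed by the best real-time allocator with that needed by a planner.

That comparison is made here.
It is a competitive analysis in the sense of \cite{ST}, related to convex body chasing \cite{FL,AGM}.
The difficulty appears when one rotor is almost at top speed and two are almost idle.
If the command next asks more of the fast rotor, the slow ones should already be at idle.
If it asks for a difference between the slow rotors, they should be well above idle, where their thrust responds faster.
A real-time allocator must choose before it knows.

For the quadrotor in the Attitude Mode, with exact moments and no preview, we show that this choice costs a factor of order $r^{-1/3}$, where $r$ is the ratio of idle to top speed.
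With a zero lower thrust limit, as in the simulations of \cite{RP}, no finite factor is enough.
We then treat every vehicle with fixed unidirectional rotors and show that only three orders occur.
The cube root belongs exactly to the vehicles whose redundancy, apart from parallel and opposed rotors, is of the kind exploited in \cite{RP}.

Section \ref{model} sets up the model.
Section \ref{quad} treats the quadrotor, with explicit constants.
Section \ref{general} states and proves the classification, including preview and tolerance.
Section \ref{examples} applies it to standard airframes.
Auxiliary facts are proved in the Appendix.

\section{Rotor Kinetics and Allocation Model\label{model}}

The vehicle has $n$ rotors.
Speeds and thrusts are normalized by their maxima, so rotor $i$ has speed $\Omega_i\in[r,1]$ and thrust $f_i=\Omega_i^2$, where $r^2=f_{min}/f_{max}$.
The thrust vector $F$ produces the task vector
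\begin{equation}
u=AF,\qquad F\in B=[r^2,1]^n ,
\end{equation}
where $A$ is a constant matrix with nonzero columns $a_1,\dots,a_n$.
For the quadrotor in the Attitude Mode, $u$ is the body moment and, \cite{RP},
\begin{equation}
A=\begin{bmatrix}0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix},\qquad \ker A=\mathbb R\one ,
\label{Aq}
\end{equation}
with arm length $d>0$ and torque coefficient $b_T>0$.
Here $\one$ is the vector of ones.
The unit vectors are $e_i$, and entries of vectors are written in lower case.

The peak rotor acceleration of a curve $F(t)$ in $B$ is
\[
\acc(F)=\max_i\Lip\big(\sqrt{f_i}\big),
\]
where $\Lip$ is the Lipschitz constant.
A \emph{plan} is a curve $F^*:[0,\infty)\to B$ with $\acc(F^*)\le1$; this fixes the unit of time.
A \emph{command} is a signal $u=AF^*$ generated by some plan.
A plan can move from $X\in B$ to $Y\in B$ in time
\[
T(X,Y)=\max_i|\sqrt{y_i}-\sqrt{x_i}| .
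\]

An \emph{allocator} with \emph{preview} $\tau\ge0$ and \emph{tolerance} $\eta\ge0$ assigns to each command $u$ a curve $F:[0,\infty)\to B$ such that, for every $t$,
\begin{itemize}
\item $F(t)$ depends only on the restriction of $u$ to $[0,t+\tau]$;
\item $AF(t)-u(t)\in A[-\eta,\eta]^n$.
\end{itemize}
The allocator does not see the plan, but its memory and computing power are unrestricted.
Its \emph{ratio} is the supremum of $\acc(F)$ over all commands.
The infimum of the ratio over all allocators is denoted by $\Gamma_A(r,\tau,\eta)$.

For (\ref{Aq}), each command defines an attitude reference through the rigid-body equations, and exact tracking of that reference requires exactly the moment $u$.
Lower bounds with $\eta=0$ therefore apply to every scheme that tracks such references exactly, however it is divided into controller and allocator.

\section{Exploiting Attitude Redundancy in Real Time\label{quad}}

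\subsection{Two maneuvers with the same past}

The lower bounds on $\Gamma_A$ all use two plans whose commands agree up to some instant.
We say that $G\in B$ \emph{matches} $Y\in B$ if $G-Y\in\ker A+[-\eta,\eta]^n$.

\textbf{Proposition 1.}
Let $A$ be arbitrary and suppose that some allocator has ratio $C<\infty$.
Let $X,X',Y,Y'\in B$ with $AX=AX'$.
Then there exist $G$ matching $Y$ and $G'$ matching $Y'$ such that
\begin{equation}
T(G,G')\le C\big(T(X,Y)+T(X',Y')+2\tau\big).
\label{two}
\end{equation}

\textbf{Proof}:
Fix any $X_0\in B$, for example the hover thrusts.
The first plan rests at $X_0$ until time $\tau$.
It then follows $X_0\cos^2(t-\tau)+X\sin^2(t-\tau)$ until $t_0=\tau+\pi/2$, which is admissible by Proposition 5(ii) of the Appendix.
Finally it moves to $Y$ in time $T(X,Y)$ and stays there.
The second plan does the same with $X'$ and $Y'$.

The two commands agree on $[0,t_0]$, so the two outputs agree at time $t_0-\tau$.
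Let $G$ be the first output at time $t_0+T(X,Y)$, and $G'$ the second at time $t_0+T(X',Y')$.
The triangle inequality for $T$ gives (\ref{two}). $\blacksquare$

\subsection{The cube-root law}

Let $A$ be given by (\ref{Aq}), let $A^{\#}$ be its pseudoinverse, and put $p=A^{\#}u$.
The thrust vectors in $B$ that produce $u$ are $p+\xi\one$ with $r^2-\min_ip_i\le\xi\le1-\max_ip_i$.
We place $\xi$ at a fixed fraction $\kappa$ of this interval:
\begin{equation}
\begin{gathered}
F=p+\big[(1-\kappa)(r^2-\min_ip_i)+\kappa(1-\max_ip_i)\big]\one,\\
\kappa=r^{2/3}=(f_{min}/f_{max})^{1/3}.
\end{gathered}
\label{rule}
\end{equation}

\textbf{Proposition 2.}
For the matrix (\ref{Aq}) and $0<r\le1/4$,
\begin{equation}
0.8\,r^{-1/3}\le\Gamma_A(r,0,0)\le\sqrt5\,r^{-1/3},
\end{equation}
and the ratio of (\ref{rule}) satisfies the upper bound.

\textbf{Proof}:
\begin{enumerate}[(a)]
\item Two futures:
Put $w=(2r^2)^{2/3}\le1/4$ and $b=\sqrt{r^2+w}$, and take
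\begin{align*}
X&=(r^2,r^2,1-w,\tfrac12),\qquad X'=X+w\one,\\
Y&=(r^2,r^2,1,\tfrac12),\\
Y'&=((b+w)^2,(b-w)^2,1,\tfrac12+w).
\end{align*}
These points lie in $B$, because $b+w<1$ and because $2r+w\le1$ gives $b-w\ge r$.
Moreover $T(X,Y)=1-\sqrt{1-w}\le0.54w$ and $T(X',Y')=w$.

\item Lower bound:
Since $Y$ has an entry at each limit, only $G=Y$ matches it.
Any $G'$ matching $Y'$ satisfies
\[
g_1'=g_2'+4bw\ge r^2+4w^{3/2}=9r^2 .
\]
Hence $T(G,G')\ge2r$, and (\ref{two}) gives $C\ge2r/(1.54w)\ge0.8\,r^{-1/3}$.

\item Upper bound:
For any plan generating $u$, (\ref{rule}) reads
\[
f_i=f_i^*-(1-\kappa)(\min_jf_j^*-r^2)+\kappa(1-\max_jf_j^*).
\]
Therefore $f_i\ge\kappa f_i^*+(1-\kappa)r^2$.
Since $|\dot f_j^*|\le2\sqrt{f_j^*}$ almost everywhere, also
\[
\tfrac12|\dot f_i|\le(2-\kappa)\sqrt{f_i^*}+\kappa .
\]
The Cauchy--Schwarz inequality and $r^2=\kappa^3$ yield
\begin{equation}
\dot\Omega_i^2=\frac{\dot f_i^2}{4f_i}\le\frac1\kappa\Big[(2-\kappa)^2+\frac1{1-\kappa}\Big].
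\label{fine}
\end{equation}
The bracket is convex in $\kappa$ and at most $5$ at both ends of $[0,1/2]$.
This interval contains $r^{2/3}$. $\blacksquare$
\end{enumerate}

\subsection{Comparison with barrier minimization}

The penalty $h$ used in \cite{RP} is designed with a double pole at the lower thrust limit and a simple pole at the upper one.
Minimizing such a penalty loses the cube root.

\textbf{Proposition 3.}
Let $A$ be given by (\ref{Aq}) and $0<r\le1/4$.
Let $h\in C^1(r^2,1)$ satisfy $h'(r^2+y)\sim-k_1y^{-3}$ and $h'(1-y)\sim k_2y^{-2}$ as $y\downarrow0$, with $k_1,k_2>0$.
Suppose an allocator with $\eta=0$ minimizes $\sum_ih(f_i)$ whenever $u(t)$ can be produced in the interior of $B$.
Then its ratio is at least $1/r$.

\textbf{Proof}:
Use the plan from $X$ to $Y$ above, now with $w\downarrow0$.
Initially the output is $X+y\one$, where $0<y<w$ and
\[
2h'(r^2+y)+h'(1-w+y)+h'(\tfrac12+y)=0 .
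\]
The last term is bounded, so $w-y=O(y^{3/2})$ and $y\sim w$.
The final output is $Y$.
The speed of rotor 1 thus falls by $(1+o(1))w/(2r)$ in time $(1+o(1))w/2$. $\blacksquare$

The law of \cite{RP} integrates the gradient of the penalty instead of minimizing it exactly, so Proposition 3 concerns an idealization of that law.
The lower bound of Proposition 2 requires no such idealization.

\section{Classification of Multirotors\label{general}}

\subsection{Three types of redundancy}

Columns that are positive multiples of each other can be replaced by their sum without changing $\Gamma_A$, by Proposition 5(iii).
We assume that this has been done.
A column is \emph{paired} if another column is a negative multiple of it, and \emph{lone} otherwise.
A \emph{circuit} is a minimal linearly dependent set of columns.
Its linear relation is unique up to scale, and the circuit is \emph{positive} if all coefficients of the relation have the same sign.
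Every matrix has exactly one of the following types:
\begin{itemize}
\item \emph{Type I}: no circuit contains a lone column.
\item \emph{Type II}: some circuit contains a lone column, and all such circuits are positive.
\item \emph{Type III}: some circuit that contains a lone column is not positive.
\end{itemize}
The matrix (\ref{Aq}) has Type II.
The following is the main result.

\textbf{Proposition 4.}
For every $A$ there exist $c_0,c_1,c_2>0$ such that for all $r,\tau,\eta\in[0,c_0]$,
\[
c_1\gamma\le\Gamma_A(r,\tau,\eta)\le c_2\gamma ,
\]
where, with $\eps=r^2+\eta$ and negative powers of zero read as $\infty$,
\begin{equation}
\gamma=\begin{cases}
1&\text{for Type I},\\
\min\{\eps^{-1/6},\tau^{-1/4}\}&\text{for Type II},\\
\min\{\eps^{-1/2},\tau^{-1/2}\}&\text{for Type III}.
\end{cases}
\label{law}
\end{equation}
In particular, $\Gamma_A(0,0,0)$ is finite exactly for Type I.

The proof occupies the next two subsections.
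There, constants in $O(\cdot)$ depend only on $A$, and $c_0\le1/4$ is taken sufficiently small.
We use Proposition 6 of the Appendix.
For Type III it provides a lone column that is a combination of independent columns with coefficients of both signs.
For Types I and II it splits $A$ into independent blocks: the paired columns, positive circuits, and single columns.

\subsection{Lower bounds}

Let an allocator have ratio $C<\infty$.
In each case $G$ and $G'$ are given by Proposition 1.

\begin{enumerate}[(a)]
\item Type I:
Take $X=X'=Y=\one$ and $Y'=\one-\frac34e_1$.
Then $\|A(G-G')\|\ge\frac34\|a_1\|-O(\eta)$, while $\|G-G'\|_\infty\le2T(G,G')$.
By (\ref{two}), $C$ is bounded below by a positive constant.

\item Type II:
One of the blocks is a positive circuit with at least three columns, among them $a_1,a_2,a_3$, say.
Let $\nu\ge0$ be its relation vector, with largest entry $1$.
For $0<w\le1/4$ let $X$ have entries
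\[
x_1=x_2=r^2,\quad x_3=1-w\nu_3,\quad x_i=\tfrac12\ \ (i>3),
\]
and put $X'=X+w\nu$.
Obtain $Y$ from $X$ by raising the third thrust to $1$.
Obtain $Y'$ from $X'$ by raising the \emph{speed} of rotor 1 by $w$.
All four points lie in $B$, both travel times are at most $w$, and
\[
y_1'\ge r^2+w\nu_1+2\sqrt{\nu_1}\,w^{3/2}.
\]
On this block, $G=Y+s\nu+O(\eta)$ and $G'=Y'+s'\nu+O(\eta)$ for some scalars $s,s'$.
The limit $g_3\le1$ forces $s\le O(\eta)$, so $g_1=O(\eps)$.
The limit $g_2'\ge r^2$ forces $s'\ge-w-O(\eta)$, so $g_1'\ge2\sqrt{\nu_1}\,w^{3/2}-O(\eta)$.
Now (\ref{two}) gives
\[
\nu_1^{1/4}w^{3/4}-O(\sqrt\eps)\le2C(w+\tau).
\]
Take $w=M\max\{\eps^{2/3},\tau\}$, with a constant $M\ge1$ so large that the error term is at most half the first term.
Then $C\ge\frac18\nu_1^{1/4}w^{-1/4}$, as required.
If $\eps=\tau=0$, letting $w\downarrow0$ contradicts $C<\infty$.

\item Type III, a rigid edge:
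After renumbering, $a_1$ is lone and $a_1=\sum_{j\in S}\lambda_ja_j$, where the $a_j$, $j\in S$, are independent and the $\lambda_j$ take both signs.
Hence there is a vector $\ell$ with $\ell^Ta_j>0$ for $j\in S$ and $\ell^Ta_1=0$.
No other column is parallel to $a_1$.
A small perturbation of $\ell$ within $a_1^\perp$ therefore also makes $\ell^Ta_j\ne0$ for all $j\ne1$.

Define $V\in B$ by $v_j=1$ if $\ell^Ta_j>0$ and $v_j=r^2$ otherwise.
If $G$ matches $V+se_1$, then
\[
\sum_{j\ne1}|\ell^Ta_j|\,|g_j-v_j|=\ell^TA(V+se_1-G)=O(\eta).
\]
Thus $g_j=v_j+O(\eta)$ for $j\ne1$.
Since $a_1\ne0$, it follows that
\begin{equation}
g_1=r^2+s+O(\eta).
\label{rigid}
\end{equation}

\item Type III, two futures:
Extend $\lambda$ by zero outside $S$ and split it into positive and negative parts, $\lambda=\lambda^+-\lambda^-$.
For small $w>0$ take
\begin{equation}
\begin{aligned}
Y&=V,& X&=Y-w\lambda^-,\\
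Y'&=V+we_1,& X'&=Y'-w\lambda^+ .
\end{aligned}
\label{III}
\end{equation}
These points lie in $B$, and $X'-X=w(e_1-\lambda)\in\ker A$.
Both futures move only rotors that are near top speed, so both travel times are $O(w)$.
By (\ref{two}) and (\ref{rigid}),
\[
\sqrt w-O(\sqrt\eps)\le C\cdot O(w+\tau).
\]
Taking $w=M\max\{\eps,\tau\}$ with a large constant $M$ shows that $C$ is at least a constant times $w^{-1/2}$.
If $\eps=\tau=0$, let $w\downarrow0$.
\end{enumerate}

\subsection{Upper bounds\label{upper}}

We may assume $\gamma<\infty$.

\begin{enumerate}[(a)]
\item Trading tolerance for idle speed:
Replace $u$ by $(1-\eta)u+\eta A\one$.
The change is $\eta A(\one-F^*)$, which is within tolerance.
By Proposition 5(ii), the new signal is a command for the idle speed $\tilde r\ge r$, where $\tilde r^2=(1-\eta)r^2+\eta\in[\eps/2,\eps]$.
It therefore suffices to treat $\eta=0$, which we do for all $r<1$ and $\tau\le1$.

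\item Ratio $O(1/r)$ for every $A$:
Triangulate the polytope $A[0,1]^n$, choose a preimage in $[0,1]^n$ of each vertex, and interpolate affinely.
Rescaling $[0,1]^n$ to $B$ gives a right inverse $\Phi:AB\to B$ of $A$ whose Lipschitz constant does not depend on $r$.
The thrusts $\Phi(u(t))$ change at rate $O(1)$, so the speeds change at rate $O(1/r)$.

\item Ratio $O(\tau^{-1/2})$ for every $A$:
Put $t_k=k\tau/2$ and $I_k=[t_k,t_k+\tau]$.
At time $t_k$ the allocator knows $u$ on $I_k$, and it selects some plan $P_k$ generating $u$ there.
We construct curves $Q_k=P_k+z_k$ on $I_k$, with constant $z_k$ and $z_0=0$.

For $k\ge1$, let $\underline p_i$ and $\overline p_i$ be the extreme values on $I_k$ of the $i$th entry of $P_k$.
Consider the system
\begin{equation}
\begin{gathered}
Az=0,\qquad r^2-\underline p_i\le z_i\le1-\overline p_i,\\
z_i\ge-(1-\tau)\underline p_i .
\end{gathered}
\label{poly}
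\end{equation}
It is solved by $z=0$.
Since $\overline p_i-\underline p_i\le2\tau$, the null vector $\hat z=Q_{k-1}(t_k)-P_k(t_k)$ violates each inequality by at most $3\tau$.
By Hoffman's theorem \cite{Hoffman}, the distance from a point to the solution set of a feasible linear system is at most a constant times the largest violation, and the constant depends only on the coefficient matrix.
So (\ref{poly}) has a solution $z_k=\hat z+O(\tau)$.

The curve $Q_k$ lies in $B$ and generates $u$ on $I_k$.
Also $Q_k\ge\tau P_k$ entrywise and $\dot Q_k=\dot P_k$, so $\acc(Q_k)\le\tau^{-1/2}$ by Proposition 5(i).
On $[t_k,t_{k+1}]$ we have $Q_k-Q_{k-1}=O(\tau)$, hence $T(Q_{k-1},Q_k)=O(\sqrt\tau)$.
Output $Q_0$ on $[0,t_1]$, and on $[t_k,t_{k+1}]$ output
\[
Q_{k-1}\cos^2\theta+Q_k\sin^2\theta,\qquad\theta=\pi(t-t_k)/\tau .
\]
The output is continuous, and Proposition 5(ii) gives ratio $O(\tau^{-1/2})$.
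Together with (b), this settles Type III.

\item Single and paired columns:
For Types I and II, the contribution of each block to $u$ is a linear function of $u$, so the blocks can be allocated separately.
A single column has its thrust determined by $u$ and gives ratio $1$.

For the paired block, first compute $\Phi(u)$ as in (b), with $A$ and $u$ restricted to the block.
A pair with $a_k=-\mu a_j$, $\mu>0$, contributes $xa_j$, where
\[
x=\Phi_j(u)-\mu\Phi_k(u)\in[r^2-\mu,\,1-\mu r^2]
\]
changes at rate $O(1)$.
Produce the same $x$ with the speeds $\Omega_j=\sigma$ and $\Omega_k=1+r-\sigma$.
The function $\sigma^2-\mu(1+r-\sigma)^2$ maps $[r,1]$ onto the above interval, with derivative at least $2\min\{1,\mu\}$.
Hence the ratio is $O(1)$, which settles Type I.

\item Positive circuits, construction:
Restrict to one such block, with relation vector $\nu>0$ and $\max_i\nu_i=1$.
The thrust vectors in $B$ producing $u(t)$ form a segment from $F^-(t)$ to $F^-(t)+w(t)\nu$, with $w\ge0$.
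For any plan generating $u$,
\begin{gather*}
F^-=F^*-\alpha\nu,\qquad\alpha=\min_i(f_i^*-r^2)/\nu_i,\\
w=\alpha+\min_i(1-f_i^*)/\nu_i .
\end{gather*}
Thus $0\le\alpha\le w\le1$ and $\Lip(w)\le K=4/\min_i\nu_i$.
Put
\begin{gather*}
\kappa=\max\{r^{2/3},\tau^{1/2}\},\qquad L=K\kappa^{-1/2},\\
\overline\rho=\sqrt{r^2+\kappa w}.
\end{gather*}
If $\kappa=r^{2/3}$, then $\Lip(\overline\rho)\le\kappa K/(2r)\le L$.
If $\kappa=\tau^{1/2}$ and $|s-t|\ge\tau$, then
\[
|\overline\rho(s)-\overline\rho(t)|\le\sqrt{\kappa K|s-t|}\le L|s-t| .
\]
In both cases only times with $|s-t|\le\tau$ matter in the Lipschitz envelope
\[
\rho(t)=\inf_{s\ge0}\big[\overline\rho(s)+L|t-s|\big].
\]
The allocator can therefore output
\begin{equation}
F=F^-+(\rho^2-r^2)\nu .
\label{circuit}
\end{equation}

\item Positive circuits, estimate:
The function $\underline\rho=\sqrt{r^2+\kappa\alpha}$ is the least of the square roots of
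\[
\varphi_i=r^2+\kappa(f_i^*-r^2)/\nu_i\ge\kappa f_i^* .
\]
Since $|\dot\varphi_i|\le2\kappa\sqrt{f_i^*}/\nu_i\le2\kappa L\sqrt{\varphi_i}$, we have $\Lip(\underline\rho)\le\kappa L\le L$.
As $\underline\rho\le\overline\rho$, it follows that
\begin{equation}
\underline\rho\le\rho\le\sqrt{r^2+w},\qquad\Lip(\rho)\le L .
\label{sand}
\end{equation}
So (\ref{circuit}) lies on the admissible segment.
Writing it as $F=F^*+(\rho^2-r^2-\alpha)\nu$, we also obtain
\begin{gather*}
f_i\ge f_i^*-(1-\kappa)\alpha\nu_i\ge\kappa f_i^*,\\
f_i\ge r^2+\nu_i(\rho^2-r^2)\ge\nu_i^2\rho^2 .
\end{gather*}
Finally, $|\dot\alpha|=2\underline\rho\,|\dot{\underline\rho}|/\kappa\le2L\rho$, so almost everywhere
\[
|\dot f_i|\le2\sqrt{f_i^*}+4L\nu_i\rho\le2(\kappa^{-1/2}+2L)\sqrt{f_i}.
\]
By Proposition 5(i), the ratio is at most $3L=3K\min\{r^{-1/3},\tau^{-1/4}\}$.
This settles Type II and proves Proposition 4. $\blacksquare$
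\end{enumerate}

Part of the null space remains available for a secondary objective, such as the position objective of \cite{RP}.
The estimate in step (f) uses only (\ref{sand}).
Hence $\rho$ may be replaced by $\max\{\rho,\sqrt{r^2+\vartheta^2w^2}\}$, for any causal signal $\vartheta(t)\in[0,1]$ with $\Lip(\vartheta)\le1$, at the cost of a constant factor.

The lower bounds do not rely on plans that touch the limits.
Suppose that an exact allocator handles only plans in $[r^2+\delta,1-\delta]^n$, with $0<4\delta\le c_0$.
Let $Z$ be the center of $B$.
Feeding it $(1-4\delta)u+4\delta AZ$ gives an allocator for all commands with tolerance $4\delta$.
Its ratio therefore obeys the lower bound of Proposition 4 with $\eta=4\delta$.

\section{Examples\label{examples}}

Consider the standard airframes with $n=4,6,8$ equally spaced rotors of alternating handedness.
In the Attitude Mode their columns are
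\[
a_i=(d\sin\theta_i,\,-d\cos\theta_i,\,(-1)^ib_T),\quad\theta_i=2\pi(i-1)/n .
\]
If the collective thrust is commanded as well, a row of ones is added.
Table \ref{tab} lists the resulting orders.

\begin{table}[h]
\caption{Order of $\Gamma_A(r,0,0)$ as $r\to0$.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Airframe & Moment only & Moment and collective thrust\\
\hline
Quadrotor & $r^{-1/3}$ & $1$\\
\hline
Hexarotor & $1$ & $r^{-1}$\\
\hline
Octorotor & $r^{-1}$ & $r^{-1}$\\
\hline
\end{tabular}
\end{table}

The quadrotor with commanded collective thrust has no circuit, and the hexarotor in the Attitude Mode has $a_{i+3}=-a_i$.
Both have Type I.
For the three entries of order $r^{-1}$, all columns are lone.
The relevant circuit is $a_1=a_2+a_5-a_4$ for $n=6$ and $a_1=a_3+a_7-a_5$ for $n=8$.
In these cases (\ref{two}), (\ref{rigid}) and (\ref{III}) give
\[
\sqrt{r^2+w}-r\le2C\big(1-\sqrt{1-w}\big),
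\]
and $w\downarrow0$ yields $\Gamma_A(r,0,0)\ge1/(2r)$.

Suppose, for instance, that the idle thrust is $1\%$ of the maximum, so $r=0.1$, and that $\tau=\eta=0$.
For the quadrotor in the Attitude Mode, every allocator has ratio at least $1.7$.
The rule (\ref{rule}) has ratio at most $4.6$ by (\ref{fine}), while the barrier minimizer of Proposition 3 has ratio at least $10$.
For the three Type III entries, no allocator has ratio below $5$.

\section{Conclusion and Future Work}

The extra rotor acceleration required by real-time thrust allocation was determined, up to constants depending on the allocation matrix, for fixed unidirectional rotors with small idle speed, preview and tolerance.
Only three laws occur.
The attitude redundancy of the quadrotor follows the middle one, and without preview a closed-form allocator achieves its optimal order.
By (\ref{law}), a motor $C$ times more agile than planned needs $\eps$ of order $C^{-6}$ or $\tau$ of order $C^{-4}$ for Type II, when $C$ is large.
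For Type III, one of the two must be of order $C^{-2}$.

These are worst-case statements, attained by commands near the boundary of the attainable set.
They concern the reproduction of the command and do not estimate the attitude error when reproduction fails.
Open questions include the exact constant in the cube-root law, and the case of a motor whose available acceleration vanishes at top speed, as at the edge of the speed range in \cite{Franchi}.

\appendices
\section{}

\textbf{Proposition 5.}
\begin{enumerate}[(i)]
\item If $f\ge0$ is Lipschitz and $|\dot f|\le2C\sqrt f$ almost everywhere, then $\Lip(\sqrt f)\le C$.
\item Let $F,F'$ be curves in $B$ and let $\theta(t)$ be Lipschitz.
The peak acceleration of $F\cos^2\theta+F'\sin^2\theta$ is at most
\[
\max\{\acc(F),\acc(F')\}+\Lip(\theta)\sup_tT(F(t),F'(t)).
\]
\item Replacing columns that are positive multiples of each other by their sum does not change $\Gamma_A$.
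\end{enumerate}

\textbf{Proof of Proposition 5.}
For (i), differentiate $\sqrt{f+\delta}$ and let $\delta\downarrow0$.

For (ii), the function $N=(x^2\cos^2\theta+y^2\sin^2\theta)^{1/2}$ is $1$-Lipschitz in $(x,y)$ for the maximum norm.
For $x,y>0$, Cauchy--Schwarz gives $(x+y)|\sin\theta\cos\theta|\le N$, so $|\partial_\theta N|\le|x-y|$.
The resulting Lipschitz bound extends to $x,y\ge0$ by continuity.

For (iii), write the columns as $\mu_ja$, where $a$ is their sum, $\mu_j>0$ and $\sum_j\mu_j=1$.
Pass to the merged rotor by $f=\sum_j\mu_jf_j$, and back by $f_j=f$.
Both maps preserve the task vector and the thrust limits.
Neither increases the peak acceleration, since $\sqrt f$ is a weighted Euclidean norm of the speeds.
The set $A[-\eta,\eta]^n$ is also unchanged.
So the commands coincide, and allocators transfer in both directions. $\blacksquare$

\textbf{Proposition 6.}
Suppose that no two columns are positive multiples of each other.
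\begin{enumerate}[(i)]
\item For Type III, some lone column is a linear combination of other, independent, columns with coefficients of both signs.
\item For Types I and II, the columns split into disjoint blocks: the set of paired columns, positive circuits of at least three lone columns each, and single lone columns.
The kernel of $A$ is the direct sum of the kernels of the blocks.
Blocks of the second kind occur exactly for Type II.
\end{enumerate}

\textbf{Proof of Proposition 6.}
A circuit containing a lone column has at least three elements.
Replacing a paired element of such a circuit by its partner gives another circuit, and reverses the sign of exactly one coefficient.

For (i), write a nonpositive circuit as $a_1=\sum_{j\in S}\lambda_ja_j$, with $a_1$ lone.
If the $\lambda_j$ take both signs, we are done.
Otherwise they are all positive.
Pick $k\in S$.
If $a_k$ is paired, replace it by its partner.
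If $a_k$ is lone, solve the relation for $a_k$.
Either way, both signs occur.

For (ii), a circuit containing a lone column contains no paired column, since the replacement would destroy positivity.
Let $\nu,\nu'\ge0$ be the relation vectors of two circuits of lone columns.
By \cite{Rock}, every nonzero $x\in\ker A$ is a sum of relation vectors of circuits, each of whose nonzero entries has the sign of the corresponding entry of $x$.
For $x=\nu-\nu'$ these circuits consist of lone columns, so each summand is nonnegative or nonpositive.
The nonnegative summands add up to $x^+$, so $x^+\in\ker A$.
Then the entrywise minimum $\min\{\nu,\nu'\}=\nu-x^+$ is a null vector, supported exactly on the intersection of the two circuits.
By minimality, the circuits are equal or disjoint.
Every circuit of $A$ thus lies in a single block, and the relation vectors of circuits span $\ker A$. $\blacksquare$

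\end{document}
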